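\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.} }

\begin{document}
\title{Optimal Multi-Modes Switching with Simultaneously Vanishing Costs:\\
When Does an Optimal Strategy Exist?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite horizon optimal switching among $m$ modes in a Brownian
filtration. The switching costs are continuous, nonnegative and satisfy the
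triangle inequality. Loops of switches may become free, provided that all the
costs then vanish together. A strategy, which may switch infinitely often, is
called optimal if it is the limit in measure of a maximizing sequence of finite
strategies. To the start of each excursion of the costs away from zero we attach
a directed graph on the modes. It records the direct switches whose cost is
negligible, along some sequence of times, compared with the expected remaining
length of the excursion. We prove that an optimal strategy exists for all
integrable adapted profits if and only if, almost surely, every strongly
connected component of each of these graphs is a line. Thus two modes always
admit an optimal strategy. For three or more modes with common cost $|B_t|^p$,
where $B$ is a scalar Brownian motion, existence for all such profits holds if
and only if $p\le1$. A finite optimal strategy exists for all such profits if
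and only if, almost surely, no loop is ever free. Finally we give a Markovian
problem with three modes and smooth bounded data, started where the costs
vanish, which has a smooth value function and no optimal strategy.
\end{abstract}

\noindent\textbf{Keywords.} Switching, Free loops, Snell envelope, Stopping
times, Chattering, Tsirelson's equation, Variational inequalities

\noindent\textbf{AMS Classification subjects.} 60G40, 93E20, 60G07, 49J55

\section{Introduction}

A generating unit can be run in any mode $i\in\I=\{1,\dots,m\}$. Mode $i$ earns
$\psi_i(t)\,dt$, and a change from $i$ to $j$ costs $g_{ij}(t)\ge0$. These
quantities follow the market, which the operator observes but does not
influence. The costs may fall to zero, for instance when they are proportional
to the positive part of a price. Two questions come before any computation of
the best policy:

$(i)$ is the maximal expected profit attained by a non-anticipating strategy?

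$(ii)$ is it attained with finitely many switches?

The theory for costs bounded away from zero is well established, see
\cite{BO,HJ,DHP,EH}. Systems of obliquely reflected backward equations extend
it to more general costs and profits \cite{HZ,HT}. El Asri \cite{E} took up
questions $(i)$ and $(ii)$ for costs which are only nonnegative, under the
condition $g_{ij}+g_{ji}>\alpha>0$. Other works use the non-free-loop property
\cite{HM}, and allow signed \cite{M} or discontinuous \cite{HJO} costs. In the
results on existence of optimal strategies known to us, a loop of switches
always has a positive cost. Aleksanyan \cite{A} lets the loop cost vanish in an
elliptic system with two modes, and studies the regularity of its minimal
solution.

The purpose of this work is to answer $(i)$ and $(ii)$ when loops can become
free. We work in a Brownian filtration, with continuous nonnegative costs
satisfying the triangle inequality. We assume that a loop is free only when all
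switches are free. This is no restriction for two modes. The random set $Z$ of
such times, and the way in which the costs approach zero, are arbitrary.

The answer to $(ii)$ is that a finite optimal strategy exists for all
integrable adapted profits if and only if $Z$ is a.s.\ empty
(Theorem \ref{finite}). So in $(i)$ we must allow infinitely many switches. We
call optimal any limit in measure of a maximizing sequence of finite strategies.

Our main result, Theorem \ref{main}, answers $(i)$. Let $\theta_t$ be the
conditional expected time from $t$ until $Z\cup\{T\}$ is reached. At the start
$G$ of an excursion away from $Z$, draw an arc $i\to j$ if
$g_{ij}(t)/\theta_t\to0$ along some sequence of times $t\downarrow G$ at which
this switch is cheaper than every detour. Then:

\begin{quote}
An optimal strategy exists for all integrable adapted profits if and only if,
a.s., each strongly connected component of each of these graphs is a line.
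\end{quote}

Hence there is always an optimal strategy for two modes. For $m\ge3$ modes with
common cost $|B_t|^p$, where $B$ is a scalar Brownian motion, there is one for
all integrable adapted profits if and only if $p\le1$.

It may be surprising that existence fails at all. The payoff of a finite
strategy involves no controlled dynamics, and randomizing between strategies
gains nothing. The obstruction is the following. Just after $G$ there can be
two optimal trajectories which never meet, and which the noise exchanges
infinitely often. Each is easy to continue, but no adapted rule can start
either of them. On a line, two trajectories cannot be exchanged without meeting.
On any other strongly connected graph they can.

This is the mechanism of Tsirelson's equation \cite{T,Y}; see \cite{Ya} for
its version on finite graphs. Control problems without strong optimal controls
are known when the control acts on the dynamics \cite{BKR,CR}. The positive half
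of our theorem uses the idea of monotone coupling from the past \cite{PW}. The
construction of the value processes, and the switching rule away from $Z$,
follow \cite{DHP,E}.

Two restrictions should be kept in mind. For $m\ge3$ we do not treat times at
which some loops are free and others are not. Also, the profits built in the
necessity proofs are integrable and adapted, but in general neither bounded nor
Markovian. We do not claim that our conditions remain necessary within those
smaller classes. Example \ref{smooth} shows, however, that non-existence does
occur with smooth bounded Markovian data.

The paper is organized as follows. Section 2 contains the assumptions and the
statements. Section 3 gives the Verification Theorem and the value processes.
In Section 4 we construct an optimal strategy, and in Section 5 we prove that
our conditions are necessary. Section 6 contains examples. Two technical lemmas
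are proved in the appendix.

\section{Assumptions and formulation of the problem}

Fix $T>0$ and $m\ge2$. Let $(\F_t)_{t\le T}$ be the completed filtration of a
$d$-dimensional Brownian motion $B$. All its martingales are taken continuous.
Stopping times take values in $[0,T]$. Let $\mathcal M^1$ be the set of
progressively measurable processes $\psi=(\psi_i)_{i\in\I}$ with
$E\int_0^T\max_i|\psi_i(t)|\,dt<\infty$. Throughout the paper we assume:

\begin{itemize}
\item[(H1)] The $g_{ij}$ are continuous adapted processes with $g_{ii}=0$,
$g_{ij}\ge0$ and $g_{ik}\le g_{ij}+g_{jk}$.
\item[(H2)] A.s., if $g_{ij}(t)+g_{ji}(t)=0$ for some $t$ and $i\ne j$, then
$t$ belongs to
\[
Z:=\{t\in[0,T]:\ g_{kl}(t)=0\text{ for all }k,l\in\I\}.
\]
\end{itemize}
The set $Z$ is closed. By the triangle inequality, every loop has positive cost
outside $Z$.

\subsection{Strategies}

A \emph{finite strategy} consists of stopping times
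$0=\tau_0\le\tau_1\le\cdots$, a.s.\ equal to $T$ for large $n$, and of
$\F_{\tau_n}$-measurable modes $\xi_n$ with $\xi_0=1$. We denote it by its mode
process $u$, where $u_t=\xi_n$ on $[\tau_n,\tau_{n+1})$. For
$\psi\in\mathcal M^1$ set
\[
J(u)=E\Big[\int_0^T\psi_{u_t}(t)\,dt-\sum_{n\ge1}
g_{\xi_{n-1}\xi_n}(\tau_n)\ind_{[\tau_n<T]}\Big],
\qquad V=\sup_{u\text{ finite}}J(u).
\]

\begin{defi}\label{defopt}
A progressively measurable $\I$-valued process $u$ is an optimal strategy if
there are finite strategies $u^q$ such that $J(u^q)\to V$ and
$E\int_0^T\ind_{[u^q_t\ne u_t]}\,dt\to0$. A finite optimal strategy is a finite
strategy $u$ with $J(u)=V$.
\end{defi}

Thus an optimal strategy maximizes the upper semicontinuous envelope of $J$.
Its switching times may accumulate in any manner. To say that there is none is
to say that no maximizing sequence converges in measure.

\begin{rem}
An infinite strategy cannot be priced by adding the costs at its switching
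times. Take $d=1$, two modes $\pm1$ and the cost $|B_t|$. The process
$\operatorname{sign}B$ changes only when the cost is zero. But integration by
parts shows that a finite strategy $u$ has expected cost at least
$\frac12E[u_tB_t]$ for each $t<T$. So the cost of approximating
$\operatorname{sign}B$ does not tend to zero.
\end{rem}

\subsection{The graph of a gap}

A \emph{gap} is a connected component $(G,D)$ of $(0,T)\setminus Z$ with
$G\in Z$. Put $D_t=\inf(Z\cap[t,T])\wedge T$. Define $\theta=0$ on $Z\cup\{T\}$
and
\[
\theta_t=E[D_q\,|\,\F_t]-t\qquad\text{for }q\le t<D_q,\quad q\text{ rational}.
\]
The definition does not depend on $q$. For any stopping time $\tau$, the first
zero of $E[\tau|\F_t]-t$ is at most $\tau$ and has the same mean, so it equals
$\tau$. Hence $\theta$ is positive and continuous on $[0,T)\setminus Z$.
Moreover $\theta\le T$, and
\begin{equation}\label{theta}
\theta_\sigma=E[D_\sigma-\sigma\,|\,\F_\sigma]
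\quad\text{for every stopping time }\sigma.
\end{equation}

A switch $i\to j$, with $i\ne j$, is \emph{direct} at a time $t\notin Z$ if
$g_{ij}(t)<g_{ik}(t)+g_{kj}(t)$ for all $k\ne i,j$. We shall use the following
fact:
\begin{equation}\label{chain}
\text{outside $Z$, every switch is a chain of direct switches with the same
total cost.}
\end{equation}
Indeed, a cheapest chain from $i$ to $j$ repeats no mode, and a longest one
among the cheapest chains consists of direct switches.

\begin{defi}
The graph $\Gamma_G$ of a gap $(G,D)$ has vertex set $\I$. It contains the arc
$i\to j$ if there are times $t_n\in(G,D)$, tending to $G$, such that $i\to j$ is
direct at $t_n$ and $g_{ij}(t_n)/\theta_{t_n}\to0$.
\end{defi}

A directed graph is a \emph{line} if its vertices can be listed as
$c_1,\dots,c_k$, with $k\ge1$, so that its arcs are exactly $c_h\to c_{h+1}$ and
$c_{h+1}\to c_h$ for $h<k$.

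\subsection{Main results}

\begin{theo}\label{main}
Under (H1) and (H2), an optimal strategy exists for every $\psi\in\mathcal M^1$
if and only if
\begin{itemize}
\item[\rm(L)] a.s., for every gap $(G,D)$, each strongly connected component of
$\Gamma_G$ is a line.
\end{itemize}
\end{theo}

\begin{theo}\label{finite}
Under (H1) and (H2), a finite optimal strategy exists for every
$\psi\in\mathcal M^1$ if and only if $Z=\emptyset$ a.s.
\end{theo}

The sufficiency in Theorem \ref{finite} is essentially classical.

\begin{cor}\label{cor}
$(i)$ If $m=2$, an optimal strategy exists for all continuous adapted costs
$g_{12},g_{21}\ge0$ and all $\psi\in\mathcal M^1$.

$(ii)$ Let $g_{ij}(t)=\gamma_{ij}\ell_t$, where $\ell\ge0$ is continuous and
adapted, and the constants $\gamma_{ij}$ satisfy (H1) and
$\gamma_{ij}+\gamma_{ji}>0$ for $i\ne j$. An optimal strategy exists for every
$\psi\in\mathcal M^1$ if and only if one of the following holds:
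\begin{itemize}
\item[$(a)$] the modes can be ordered so that
$\gamma_{ik}=\gamma_{ij}+\gamma_{jk}$ whenever $j$ lies between $i$ and $k$;
\item[$(b)$] a.s., $\liminf_{t\downarrow G}\ell_t/\theta_t>0$ for every gap
$(G,D)$.
\end{itemize}
\end{cor}

\pf For $m=2$, the triangle inequality, (H2) and (L) are automatic. In $(ii)$,
let $\Delta$ be the graph of the direct switches of $\gamma$. By \eqref{chain}
it is strongly connected, and it is a line if and only if $(a)$ holds. If the
lower limit in $(b)$ is zero, then $\Gamma_G=\Delta$. If it is positive, all
arcs of $\Gamma_G$ have $\gamma_{ij}=0$. Then $\Gamma_G$ has no cycle and its
components are single vertices. $\Box$

\section{The optimal $m$-states switching problem}

\subsection{The Verification Theorem}

A \emph{supersolution} for $\psi\in\mathcal M^1$ is a family
$(Y^i,K^i)_{i\in\I}$ of continuous adapted processes such that:

- $K^i$ is nondecreasing, $K^i_0=0$ and $E[K^i_T]<\infty$;

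- $Y^i_T=0$, and $Y^i+\int_0^\cdot\psi_i\,dt+K^i$ is a martingale;

- $r_{ij}:=g_{ij}+Y^i-Y^j\ge0$ for all $i,j$.

\noindent
A switch $i\to j$, with $i\ne j$, is \emph{tight} at $t$ if $r_{ij}(t)=0$. A
mode is \emph{at rest} at $t$ if no switch from it is tight. On $Z$ the $Y^i$
coincide, so all switches are tight. Put $\bar K=\sum_iK^i$. The \emph{regret}
of a finite strategy is the nonnegative random variable
\[
R(u)=\sum_{i}\int_0^T\ind_{[u_t=i]}\,dK^i_t
+\sum_{n\ge1}r_{\xi_{n-1}\xi_n}(\tau_n)\ind_{[\tau_n<T]}.
\]

\begin{theo}\label{verif}
For every supersolution and every finite strategy $u$,
$J(u)=Y^1_0-E[R(u)]$.
\end{theo}

\pf Optional sampling gives
\[
E[Y^{\xi_n}_{\tau_n}]=E\Big[Y^{\xi_n}_{\tau_{n+1}}
+\int_{\tau_n}^{\tau_{n+1}}\big(\psi_{\xi_n}dt+dK^{\xi_n}_t\big)\Big].
\]
Moreover $Y^{\xi_n}_{\tau_{n+1}}=Y^{\xi_{n+1}}_{\tau_{n+1}}
+(r-g)_{\xi_n\xi_{n+1}}(\tau_{n+1})\ind_{[\tau_{n+1}<T]}$. Sum over $n<N$ and
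move the costs $g$ to the left-hand side. As $N\to\infty$,
$E|Y^{\xi_N}_{\tau_N}|\to0$ because the $Y^i$ are of class [D] and vanish at
$T$. The other terms converge by monotone or dominated convergence. $\Box$

\subsection{Existence of the processes $Y^i$}

We recall some facts on optimal stopping \cite{EK}. Let $O$ be an adapted
c\`adl\`ag process of class [D]. Its Snell envelope $N$ is the smallest
c\`adl\`ag supermartingale above $O$. Let $N=M-K$ be the Doob--Meyer
decomposition. Then $K$ jumps only at times when $N_{t-}=O_{t-}$. If $O$ is
continuous, then so is $N$, the measure $dK$ is carried by $\{N=O\}$, and it is
optimal to stop on first reaching this set.

\begin{pro}\label{value}
For every $\psi\in\mathcal M^1$ there is a supersolution such that:
\begin{itemize}
\item[$(a)$] $Y^1_0=V$;
\item[$(b)$] $dK^i$ does not charge the times at which $i$ is at rest;
\item[$(c)$] $\sum_i\int_0^T\ind_{[\iota_t=i]}\,dK^i_t=0$ for some predictable
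$\I$-valued process $\iota$.
\end{itemize}
\end{pro}

\pf \textbf{Step 1.} Let $Y^{i,0}_t=E[\int_t^T\psi_i\,ds|\F_t]$. For $n\ge1$ let
$Y^{i,n}+\int_0^\cdot\psi_i\,ds$ be the Snell envelope of
\begin{equation}\label{obst}
\int_0^t\psi_i\,ds+\max\Big\{Y^{i,0}_t,\
\max_{j\ne i}\big(Y^{j,n-1}_t-g_{ij}(t)\big)\Big\}.
\end{equation}
By induction these processes are continuous, increase with $n$, and are bounded
above by $E[\int_t^T\max_j\psi_j\,ds|\F_t]$. Using the successive optimal
stopping times, we see that $Y^{1,n}_0$ is the payoff of a strategy with at most
$n$ switches.

Let $Y^i=\lim_nY^{i,n}$, so that $Y_0^1\le V$. An increasing limit of
c\`adl\`ag supermartingales is c\`adl\`ag \cite[VI.18]{DM}. Hence
$Y^i+\int_0^\cdot\psi_i\,ds$ is the Snell envelope of \eqref{obst} with $Y^j$ in
place of $Y^{j,n-1}$. Let $K^i$ be its predictable increasing part.

The family $(Y^i)$ is minimal in the following sense. Suppose that
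$\hat Y^i+\int_0^\cdot\psi_i\,ds$ is a c\`adl\`ag supermartingale,
$\hat Y^i_T=0$ and $\hat Y^i\ge\hat Y^j-g_{ij}$, for all $i,j$. Then
$\hat Y^i\ge Y^{i,n}$ by induction, so $\hat Y^i\ge Y^i$.

\step2 Let $p^i$ be a predictable density of $K^i$ with respect to $\bar K$, and
let $A=\int_0^\cdot\min_ip^i\,d\bar K$. Minimality applies to
$\hat Y^i_t=Y^i_t-E[A_T-A_t|\F_t]$, and gives $A=0$. So $(c)$ holds if $\iota_t$
is the first index minimizing $p^i_t$.

\step3 Suppose that $\Delta K^i_t=-\Delta Y^i_t>0$. We cannot have
$Y^i_{t-}=Y^{i,0}_t$, because $Y^i_t\ge Y^{i,0}_t$. Hence
$Y^i_{t-}=Y^j_{t-}-g_{ij}(t)$ for some $j\ne i$. Since
$Y^i_t\ge Y^j_t-g_{ij}(t)$, also $\Delta K^j_t>0$. Repeating the argument, we
find a loop of zero cost, so $t\in Z$. But then the $Y^j_{t-}$ are all equal,
and so are the $Y^j_t$. This gives $\Delta A_t>0$, a contradiction.

Thus $(Y^i,K^i)$ is a supersolution, and Theorem \ref{verif} yields $(a)$. The
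obstacle is now known to be continuous. So $dK^i$ is carried by the times at
which $i$ is not at rest or $Y^i=Y^{i,0}$. Finally
$Y^i_t-Y^{i,0}_t=E[K^i_T-K^i_t|\F_t]$, so $K^i$ is constant after the first
zero of this difference. This proves $(b)$. $\Box$

\section{Existence of an optimal strategy}

We prove the ``if'' parts of Theorems \ref{main} and \ref{finite}. Fix
$\psi\in\mathcal M^1$ and the supersolution of Proposition \ref{value}. The
proof has four steps.

\step1 \emph{The flow outside $Z$.} The $r_{ij}$ satisfy the triangle inequality
and have the same sums along loops as the $g_{ij}$. So at a time $t\notin Z$
the relation ``$i\to j$ is tight'' is transitive and has no cycle. By
\eqref{chain}, every tight switch is a chain of switches which are both direct
and tight.

Put $\phi_t(i)=i$ if $i$ is at rest at $t$. Otherwise let $\phi_t(i)$ be the
smallest mode $j$ at rest such that $i\to j$ is tight. Let
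$[s,t]\cap Z=\emptyset$. Start at time $s$ in mode $i$, and apply $\phi$
whenever the current mode is not at rest. This rule makes finitely many switches
in $[s,t]$. Otherwise, by continuity, all switches of some loop would be tight
at the accumulation time. Denote by $\Phi_{s,t}(i)$ the mode at time $t$, after
any switch made at $t$. It is at rest at $t$, and
$\Phi_{s',t}=\Phi_{s,t}\circ\Phi_{s',s}$ for $s'\le s\le t$.

If $Z=\emptyset$ a.s., then $u_t=\Phi_{0,t}(1)$ is a finite strategy with zero
regret. This proves the ``if'' part of Theorem \ref{finite}.

\step2 \emph{Tight cycles at the start of a gap.} For a gap $(G,D)$, let
$\Lambda_G$ be the graph of the switches which are both direct and tight at
times of $(G,D)$ arbitrarily close to $G$. It has the following property.

\begin{itemize}
\item[$(*)$] Fix a finite walk in $\Lambda_G$. Starting at time $G+\delta$, make
its switches in order, each at the first time at which it is tight. Then for
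small $\delta$ the walk is completed inside the gap, at a time which tends to
$G$ as $\delta\downarrow0$.
\end{itemize}

Indeed, given $\epsilon>0$, choose tight times $G<t_1<\dots<t_k<G+\epsilon$ for
the successive switches, beginning with the last one. If $G+\delta\le t_1$, the
$h$-th switch is made no later than $t_h$.

\begin{lem}\label{cycle}
A.s., for every gap, each arc which lies on a cycle of $\Lambda_G$ belongs to
$\Gamma_G$.
\end{lem}

\pf Fix a cycle $i_0\to i_1\to\dots\to i_0$ and a rational $c>0$. Call a gap bad
if this cycle lies in $\Lambda_G$ and the set
\[
Q=\{t\notin Z:\ r_{i_0i_1}(t)=0,\ g_{i_0i_1}(t)\ge c\,\theta_t\}
\]
accumulates at $G$ from the right. If the cycle lies in $\Lambda_G$ and
$i_0\to i_1$ is not in $\Gamma_G$, then the gap is bad for some $c$. So it is
enough to show that the total length $\mathcal L$ of the bad gaps is a.s.\ zero.

Consider the following finite strategy. It switches to $i_0$ at time $D_0$. In
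each gap longer than $\delta$, starting at $G+\delta$, it goes round the cycle
as in $(*)$, at most $N$ times. We require in addition that the switches
$i_0\to i_1$ are made at times of $Q$. At the end of the gap it returns to
$i_0$. All its switches are tight, so its regret is at most $\bar K_T$. By
Theorem \ref{verif}, its expected switching cost is at most
\[
C:=E\int_0^T\max_i|\psi_i|\,dt+|V|+E[\bar K_T].
\]
Let $\sigma$ run over the stopping times at which it makes the switch
$i_0\to i_1$ inside a gap. By \eqref{theta},
\[
E\sum_\sigma(D_\sigma-\sigma)=E\sum_\sigma\theta_\sigma\le C/c.
\]
The proof of $(*)$ applies in every bad gap, and shows that
$\liminf_{\delta\downarrow0}\sum_\sigma(D_\sigma-\sigma)\ge N\mathcal L$.
Fatou's lemma gives $NE[\mathcal L]\le C/c$ for every $N$. $\Box$

\step3 \emph{Starting the flow at $G$.} From now on assume (L). By Lemma
\ref{cycle}, each strongly connected component of $\Lambda_G$ is a strongly
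connected subgraph of a line. It is therefore a line. From any mode $i$ one can
reach in $\Lambda_G$ a component $\mathcal C$ which no arc leaves. Choose such a
component, an end vertex $e=e(\Lambda_G,i)$ of it, and a walk from $i$ to $e$.
We make these choices by a fixed rule depending only on $(\Lambda_G,i)$. Order
$\mathcal C$ along the line, with $e$ as its least element. We claim that
\begin{equation}\label{cftp}
U^{G,i}_t:=\lim_{s\downarrow G}\Phi_{s,t}(e)
\quad\text{exists for every }t\in(G,D).
\end{equation}

Choose $t_0\in(G,D)$ such that on $(G,t_0]$ every direct tight switch is an arc
of $\Lambda_G$. Let $t\in(G,t_0]$. By Step 1, $\phi_t$ maps $\mathcal C$ into
itself, and moves each mode along a chain of tight switches between neighbours.
Such a chain cannot turn back, and only its last mode is at rest.

The map $\phi_t$ is nondecreasing on $\mathcal C$. Indeed, suppose that $k<k'$
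and $j=\phi_t(k)>j'=\phi_t(k')$. The chain from $k$ to $j$ cannot pass through
$j'$, which is at rest, so $j'<k$. In the same way $j>k'$. The two chains then
cross one edge in opposite directions, which gives a free loop. This is
impossible.

It follows that $\Phi_{s,t}$ is nondecreasing on $\mathcal C$ for
$G<s\le t\le t_0$. For $G<s'<s$ we get
\[
\Phi_{s',t}(e)=\Phi_{s,t}\big(\Phi_{s',s}(e)\big)\ge\Phi_{s,t}(e).
\]
This proves \eqref{cftp} for $t\le t_0$, and the flow property extends it to the
whole gap. We now define
\begin{equation}\label{ustar}
u^*_t=\begin{cases}
\Phi_{0,t}(1)&\text{if }t<D_0,\\
\iota_t&\text{if }t\in Z,\\
U^{G,\iota_G}_t&\text{if $t$ lies in the gap $(G,D)$.}
\end{cases}
\end{equation}

\step4 \emph{The strategy $u^*$ is optimal.} Define a finite measure on
$[0,T]\times\Omega$ by
\[
\mu(A)=E\Big[\int_0^T\ind_A(t)\,(dt+d\bar K_t)
+\sum_{\text{gaps }(G,D)}(D-G)\ind_A(G)\Big].
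\]
The sets $[t,T]\times A$, with $A\in\F_t$, generate a $\sigma$-field which
contains the predictable sets. So there are right-continuous adapted
$\I$-valued processes $\iota^n$ with $\mu(\iota^n\ne\iota)\to0$, each of which
changes only on a finite deterministic grid $0=s_0<s_1<\cdots$.

Define a finite strategy $u^{n,\delta,N}$ as follows.
\begin{itemize}
\item On $[0,D_0)$ it follows $\Phi_{0,t}(1)$, for at most $N$ switches.
\item At each time $D_{s_k}$, and at the end of each gap longer than $\delta$,
it switches to the current value of $\iota^n$.
\item In each gap longer than $\delta$, starting at $G+\delta$, it makes as in
$(*)$ the chosen walk from its current mode $i$ to $e=e(\Lambda_G,i)$. If it
arrives at a time $s<D$, it then follows $\Phi_{s,t}(e)$ until $D$, for at most
$N$ switches.
\end{itemize}
There are at most $T/\delta$ gaps longer than $\delta$. The corresponding times
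$G+\delta$, taken in order, are stopping times, and $\Lambda_G$ is known at time
$G+\delta$. So this is indeed a finite strategy. All its switches are tight, and
it equals $\iota^n$ on $Z\cap[0,T)$.

Let $N\to\infty$ and then $\delta\to0$. By $(*)$ and \eqref{cftp},
$u^{n,\delta,N}_t$ converges for every $t<T$. The limit $u^n_t$ is given by
\eqref{ustar} with $\iota^n$ in place of $\iota$. For $t\notin Z$ it is at rest.
Dominated convergence and Proposition \ref{value}$(b)$, $(c)$ give
\[
\lim_{\delta\to0}\lim_{N\to\infty}E[R(u^{n,\delta,N})]
=E\sum_i\int_Z\ind_{[\iota^n_t=i]}\,dK^i_t\le\mu(\iota^n\ne\iota).
\]
By the definition of $\mu$ we also have
$E\int_0^T\ind_{[u^n_t\ne u^*_t]}\,dt\le\mu(\iota^n\ne\iota)$. Hence a diagonal
sequence of the $u^{n,\delta,N}$ converges to $u^*$ in measure, and its payoffs
tend to $V$ by Theorem \ref{verif}. In particular $u^*$ has a progressively
measurable version, which is an optimal strategy. $\Box$

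\section{Necessity of the conditions}

\subsection{Profits which force prescribed switches}

We shall choose the supersolution first and deduce the profits from it. The next
two lemmas are proved in the appendix. The first one removes the one-way free
switches.

\begin{lem}\label{gauge}
There is an adapted absolutely continuous $\mathbb R^m$-valued process $S$,
whose total variation is bounded by a constant, such that $S_0=0$,
$|S|\le\theta^2$ and
\[
\tilde g_{ij}:=g_{ij}+S^i-S^j>0\quad\text{on }(0,T)\setminus Z,
\text{ for all }i\ne j.
\]
\end{lem}

The process $S$ vanishes on $Z\cup\{T\}$. In a gap,
$|S_t|/\theta_t\le|S_t|^{1/2}\to0$ as $t\downarrow G$. So $\tilde g$ satisfies
(H1) and (H2), and has the same set $Z$, the same direct switches and the same
graphs $\Gamma_G$ as $g$.

\begin{lem}\label{window}
Let $\sigma$ be a stopping time and let $b,a$ be $\F_\sigma$-measurable modes.
Assume that on $[\sigma<T]$ we have $\sigma\notin Z\cup\{0\}$ and $b\to a$ is
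direct at $\sigma$. Assume that $c=\tilde g_{ba}(\sigma)\ind_{[\sigma<T]}$ is
bounded. Let $\beta>0$ and $\varpi\in(0,1]$. Then there are a stopping time
$\tau\in[\sigma,\sigma+\beta]$, a process $f\in\mathcal M^1$, and continuous
adapted processes $y=(y^i)_{i\in\I}$ and $\kappa$, with $\kappa$ nondecreasing
and $\kappa_0=0$, such that:
\begin{itemize}
\item[$(i)$] $y$, $f$ and $d\kappa$ vanish outside $(\sigma,\tau)$, and
$y^i+\int_0^\cdot f_i\,dt+\ind_{[b=i]}\kappa$ is a martingale. Moreover
$|y^i|\le2c$, $\int_0^T|f_i|\,dt\le3c$ and $E[\kappa_T]\le E[c]$.
\item[$(ii)$] If $\sigma<T$, $t\in[\sigma,\tau]$ and $i\ne j$, then
$|\tilde g_{ij}(t)-\tilde g_{ij}(\sigma)|\le\tilde g_{ij}(\sigma)/8$ and
$\tilde g_{ij}(t)+y^i_t-y^j_t\ge0$. The last inequality is strict for
$(i,j)\ne(b,a)$. For $(i,j)=(b,a)$ it is an equality $d\kappa$-a.e.
\item[$(iii)$] $P[\sigma<T,\ \kappa_T=0]\le\varpi$.
\end{itemize}
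\end{lem}

On $[\sigma<T]$ we call $(\sigma,\tau)$ a \emph{window} with label $b\to a$ and
cost $c$. By $(ii)$ its closure does not meet $Z$. The window is
\emph{effective} if $\kappa_T>0$.

Take a sequence of disjoint windows whose costs satisfy $\sum E[c]<\infty$.
Summing over the windows, put
\begin{equation}\label{assembly}
Y=S+\sum y,\qquad\psi=-\frac{dS}{dt}+\sum f,\qquad
K^i=\sum\ind_{[b=i]}\kappa .
\end{equation}
By $(i)$ and $(ii)$, $\psi\in\mathcal M^1$ and $(Y,K)$ is a supersolution for
$\psi$ with $Y_0=0$. Moreover:
\begin{equation}\label{onlytight}
\text{on $(0,T)\setminus Z$, a switch is tight only inside the windows which
it labels.}
\end{equation}
Consider a strategy which acts as follows in the first $q$ windows of the
sequence: if it is in mode $b$, it switches to $a$ as soon as $r_{ba}=0$. Its
expected regret is at most the sum of $E[c]$ over the remaining windows, which
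tends to $0$ as $q\to\infty$. By Theorem \ref{verif},
\begin{equation}\label{vzero}
V=0,\qquad J(u)=-E[R(u)]\quad\text{for every finite strategy }u.
\end{equation}

\subsection{End of the proof of Theorem \ref{main}}

Assume that (L) fails. We construct profits without an optimal strategy, in four
steps.

\step1 \emph{Two words.} A strongly connected graph without a directed cycle of
length at least $3$ is a tree whose edges are present in both directions. If it
is not a line, it has a vertex with three neighbours. So there are a
deterministic graph $H$ and a rational time $s<T$ such that the event
\[
\Omega_0=[\,s\text{ lies in a gap }(G,D)\text{ with }H\subset\Gamma_G\,]
\]
has positive probability, and $H$ is either a directed cycle of length at least
$3$ or a two-way star with three leaves. From now on $G$ denotes the start of
this gap, and $\mathcal C$ the vertex set of $H$.

Let an arc $b\to a$ act on $\I$ by sending $b$ to $a$ and fixing the other
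modes. A word of arcs acts by applying them from left to right. There are two
modes $c_1,c_2\in\mathcal C$ and two words $W_+,W_-$ in the arcs of $H$ such that
\begin{equation}\label{words}
W_\pm(\mathcal C)=\{c_1,c_2\},\qquad W_+\text{ fixes $c_1$ and $c_2$},\qquad
W_-\text{ exchanges them}.
\end{equation}
To describe them, write $(i,j,k,\dots)$ for the word $i\to j$, $j\to k$, \dots\
For the cycle $c_1\to\dots\to c_k\to c_1$, take
\[
W_+=(c_3,\dots,c_k,c_1),\qquad W_-=W_+\,(c_2,c_3)\,(c_1,c_2)\,W_+.
\]
For the star with centre $c_0$ and leaves $c_1,c_2,c_3$, take
\[
W_+=(c_3,c_0,c_1),\qquad W_-=W_+\,(c_1,c_0,c_3)\,(c_2,c_0,c_1)\,(c_3,c_0,c_2).
\]
Let $L$ be the length of the longer word.

\step2 \emph{The windows.} Since $G$ need not be a stopping time, we perform the
same construction in every gap. Stage $n$ will take place while the age of the
gap is between $\delta_n$ and $\delta_{n-1}$. Put $\delta_0=T-s$, and fix a dense
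sequence $(F_j)_{j\ge1}$ in $L^1(\F_T)$. We define the stages by induction on
$n\ge1$.

\emph{Choice of $\delta_n$.} Call a time $t\notin Z$ \emph{$(n,\delta)$-suitable}
for $b\to a$ if
\[
\tilde g_{ba}(t)\le2^{-n}\theta_t\quad\text{and}\quad
g_{ba}(t)+\delta\le g_{bi}(t)+g_{ia}(t)\ \text{ for all }i\ne a,b.
\]
On $\Omega_0$, the definition of $\Gamma_G$ shows that the following holds for
all sufficiently small $\delta$. For each of the two words there are times
\[
G<t_1<\dots<t_k<s\wedge(G+\delta_{n-1})
\]
which are $(n,\delta)$-suitable for its successive letters, and consecutive terms
in this display differ by more than $2\delta$. Choose a constant
$\delta_n\in(0,\delta_{n-1}/2)$ for which this holds on $\Omega_0$, outside an
event of probability at most $2^{-n}$.

\emph{The coins.} Let $\rho_{n,l}$, $l\le T/\delta_n$, be the successive times in
$[0,s]$ which have the form $G'+\delta_n<D'$ for a gap $(G',D')$. Put
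$\rho_{n,l}=T$ when there is no $l$-th such time. These are stopping times. For
$\beta_n\in(0,\delta_n]$ set
\[
\varepsilon_{n,l}=\operatorname{sign}
\big(B^1_{\rho_{n,l}+\beta_n}-B^1_{\rho_{n,l}}\big)\ind_{[\rho_{n,l}<T]},
\qquad A_{n,l}=\Omega_0\cap[\rho_{n,l}=G+\delta_n],
\]
and $\varepsilon_n=\sum_l\varepsilon_{n,l}\ind_{A_{n,l}}$.

Let $F\in L^1(\F_T)$ and $M_t=E[F|\F_t]$. If $\eta$ is
$\F_{\rho_{n,l}}$-measurable and $|\eta|\le1$, then
\[
|E[F\varepsilon_{n,l}\eta]|
\le E\big|M_{(\rho_{n,l}+\beta_n)\wedge T}-M_{\rho_{n,l}}\big|,
\]
because $E[\varepsilon_{n,l}|\F_{\rho_{n,l}}]=0$. The bound does not depend on
$\eta$, and tends to $0$ with $\beta_n$. Apply it to the finitely many variables
$F=F_j\varepsilon_{n_0+1}\cdots\varepsilon_{n-1}\ind_{A_{n,l}}$ with $j,n_0<n$,
which do not depend on $\beta_n$. We can thus fix $\beta_n$ so that
\begin{equation}\label{decor}
\Big|E\Big[F_j\,\varepsilon_{n_0+1}\cdots\varepsilon_n
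\sum_l\eta_{n,l}\ind_{A_{n,l}}\Big]\Big|\le\frac1n
\end{equation}
for all $j,n_0<n$ and all $\F_{\rho_{n,l}}$-measurable $\eta_{n,l}$ bounded by
$1$.

\emph{Placing the windows.} Let $\rho_{n,l}=G'+\delta_n$ lie in the gap
$(G',D')$. Take the word $W_+$ or $W_-$ according to the sign
$\varepsilon_{n,l}$. Put $\sigma_0=\rho_{n,l}$. Let $\sigma_h$ be the first time
in $[\sigma_{h-1}+\beta_n,D')$ which is $(n,\delta_n)$-suitable for the $h$-th
letter. If it exists and $\sigma_h+\beta_n<s\wedge(G'+\delta_{n-1})$, open a
window at $\sigma_h$ with this letter as its label. For this we use Lemma
\ref{window} with $\beta=\beta_n$ and $\varpi=2^{-n}\delta_n/(LT)$. Otherwise
abandon the stage in this gap, that is, set the remaining $\sigma_h$ equal to
$T$.

The windows of all stages and all gaps are disjoint. For fixed $n$ and $h$ there
is at most one window in each gap. By \eqref{theta}, the expected sum of their
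costs is at most
\begin{equation}\label{sumcost}
2^{-n}E\sum\theta_{\sigma_h}=2^{-n}E\sum(D_{\sigma_h}-\sigma_h)\le2^{-n}T.
\end{equation}
Hence $\sum E[c]\le LT$, and \eqref{assembly} defines $\psi$, $Y$ and $K$.

If the times $t_h$ above exist, then $\sigma_h\le t_h$ in the gap $(G,D)$, and
all windows of stage $n$ are opened there. Stage $n$ has at most $LT/\delta_n$
windows in total. So the probability that one of them is not effective is at
most $2^{-n}$. By the Borel--Cantelli lemma, a.s.\ on $\Omega_0$ and for all
large $n$,
\begin{equation}\label{success}
\text{the windows in $[G+\delta_n,G+\delta_{n-1}]$ are effective, and their
labels spell $W_{\varepsilon_n}$.}
\end{equation}

\step3 \emph{An optimal strategy must follow the words.} Our profits are
\[
\psi'_i(t)=\psi_i(t)-\ind_{[i\notin\mathcal C]}\ind_{[t>D_0]}.
\]
By \eqref{vzero}, the corresponding payoff is
$J'(u)=-E[R(u)]-E\int_{D_0}^T\ind_{[u_t\notin\mathcal C]}\,dt$. There is no
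window before $D_0$, and all labels are arcs of $H$. So the strategies used for
\eqref{vzero} can enter $\mathcal C$ at $D_0$ without regret and stay in
$\mathcal C$. Hence $\sup J'=0$.

Suppose that $u$ is optimal for $\psi'$, and let $u^q$ be as in Definition
\ref{defopt}. After passing to a subsequence we have, a.s.: $R(u^q)\to0$;
$u^q_t\to u_t$ for a.e.\ $t$; and $u_t\in\mathcal C$ for a.e.\ $t>D_0$. Fix such
an outcome in $\Omega_0$, and a large $n$.

Some compact neighbourhood of $G+\delta_n$ in the gap meets no window. By
\eqref{onlytight}, all $r_{ij}$ with $i\ne j$ are bounded below on it by a
positive number. So for large $q$ the strategy $u^q$ is constant there.
Consequently
\[
x_n:=\lim_{q\to\infty}u^q_{G+\delta_n}
\]
exists and belongs to $\mathcal C$.

In the same way, $r_{ij}$ is bounded below by a positive number on the compact
set obtained by removing the windows labelled $i\to j$ from
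$[G+\delta_n,G+\delta_{n-1}]$. For large $q$, the strategy $u^q$ therefore
switches in this interval only inside windows, and only along their labels. It
cannot stay in mode $b$ throughout an effective window labelled $b\to a$, since
this would add $\kappa_T>0$ to its regret. By \eqref{success},
\begin{equation}\label{tsirelson}
x_{n-1}=W_{\varepsilon_n}(x_n)\qquad\text{for all large }n.
\end{equation}

\step4 \emph{The contradiction.} Let $\eta_{n,l}=1$ if $\rho_{n,l}<T$ and
$u^q_{\rho_{n,l}}\to c_1$. Let $\eta_{n,l}=-1$ if $\rho_{n,l}<T$ and
$u^q_{\rho_{n,l}}\to c_2$. Otherwise let $\eta_{n,l}=0$. This variable is
$\F_{\rho_{n,l}}$-measurable. Put $\eta_n=\sum_l\eta_{n,l}\ind_{A_{n,l}}$. By
\eqref{words} and \eqref{tsirelson}, there is an $n_0$ such that the event
\[
\Omega_1=[\,|\eta_{n_0}|=1,\ \eta_{n-1}=\varepsilon_n\eta_n
\text{ for all }n>n_0\,]
\]
has positive probability. With $F=\eta_{n_0}\ind_{\Omega_1}$ we have
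$F\varepsilon_{n_0+1}\cdots\varepsilon_n\eta_n=\ind_{\Omega_1}$ for all $n>n_0$.
Then \eqref{decor} gives
\[
P[\Omega_1]\le E|F-F_j|+\frac1n\qquad\text{for all }n>\max(j,n_0).
\]
Since $(F_j)$ is dense, $P[\Omega_1]=0$. This contradiction completes the proof
of Theorem \ref{main}. $\Box$

\subsection{End of the proof of Theorem \ref{finite}}

Assume that $P[Z\ne\emptyset]>0$. The continuous process
$\ell=\max_{i,j}\tilde g_{ij}$ vanishes exactly on $Z$. Let $\Omega_2$ be the
event $[\emptyset\ne Z\ne[0,T]]$.

Suppose first that $P[\Omega_2]=0$. Then $\ell_0=0$ with positive probability,
hence a.s., and so $Z=[0,T]$ a.s. Take $\psi_1(t)=\sin(1/t)$ and $\psi_i=0$ for
$i>1$. The value is $\int_0^T\psi_1^+\,dt$, and no finite strategy attains it.

Suppose now that $P[\Omega_2]>0$. Let
$\sigma_n=\inf\{t:\ell_t=2^{-n}\}\wedge T$. If $0<\sigma_n<T$, open a window at
$\sigma_n$ with $\beta=T$ and $\varpi=2^{-n}$. As its label take the first
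direct switch from the mode $b\equiv n\pmod m$, which exists by \eqref{chain}.
Its cost is at most $2^{-n}$. On this window $2^n\ell\in[\frac78,\frac98]$, so
the windows are disjoint. Define $\psi$ by \eqref{assembly}.

A.s.\ on $\Omega_2$, for large $n$ the windows are opened and effective, and the
sequence $(\sigma_n)$ is monotone. A finite strategy therefore stays in one and
the same mode throughout all but finitely many of them. Infinitely many labels
start from that mode, so $R(u)>0$ on $\Omega_2$. By \eqref{vzero}, $J(u)<V$.
$\Box$

\section{Examples}

\begin{exa}
Let $d=1$, $m\ge3$ and $g_{ij}(t)=h(B_t)$ for $i\ne j$, where $h$ is continuous,
$h(0)=0$ and $h>0$ elsewhere. An optimal strategy exists for every
$\psi\in\mathcal M^1$ if and only if $\liminf_{x\to0}h(x)/|x|>0$. For
$h(x)=|x|^p$ with $p>0$, this means $p\le1$.
\end{exa}

\pf By the reflection principle, $\theta_t=\Theta(T-t,B_t)$, where
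\[
\Theta(s,x)=\int_0^sP[\,|B_r|<|x|\,]\,dr\sim|x|\sqrt{8s/\pi}
\qquad\text{as }x\to0,
\]
locally uniformly in $s>0$. Excursions of both signs occur, and each passes
through all small values of its sign near its start. The claim follows from
Corollary \ref{cor}$(ii)$. $\Box$

\begin{exa}\label{smooth}
Let $m=3$, and let $B$ be a planar Brownian motion started at $0$. Let
$g_{ij}(t)=h(B_t)$ for $i\ne j$, where $h(x)=e^{-1/|x|^2}$ and $h(0)=0$. There
are smooth functions $\psi_i$ and $v_i$ on $[0,T]\times\mathbb R^2$, bounded with
all their derivatives, such that
\begin{equation}\label{qvi}
\min\Big\{v_i-\max_{j\ne i}(v_j-h),\
-\partial_tv_i-\tfrac12\Delta v_i-\psi_i\Big\}=0,\qquad v_i(T,\cdot)=0,
\end{equation}
the $v_i$ are the value functions for the profits $\psi_i(t,B_t)$, and no
optimal strategy exists.
\end{exa}

\pf \textbf{Step 1.} We count the modes modulo $3$. For $n\in\mathbb Z$ let
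$I_n=\frac{2\pi n}3+[-\frac\pi6,\frac\pi6]$. Define a $2\pi$-periodic curve
$\varphi:\mathbb R\to\mathbb R^3$ as follows. On $I_n$, the vector
$(\varphi_{n-1},\varphi_n,\varphi_{n+1})$ runs along the polygonal line
\[
(1,0,\tfrac12),\quad(1,0,1),\quad(\tfrac12,0,1).
\]
Between $I_n$ and $I_{n+1}$ it runs along the segment from $(\frac12,0,1)$ to
$(\frac12,1,0)$. Each segment is traversed strictly monotonically, with all
derivatives vanishing at its ends, so that $\varphi$ is smooth. Then
$\varphi_j-\varphi_i\le1$. Equality holds for some $j$ exactly on the intervals
$I_n$ with $n\equiv i$. At the end of $I_n$ which faces $I_{n\pm1}$, it holds
only for $j\equiv n\pm1$.

Choose smooth $2\pi$-periodic functions $w_i\ge0$, positive exactly in the
interiors of the $I_n$ with $n\equiv i$. Choose smooth functions
$\chi_0,\chi_1:[0,T]\to[0,1]$ such that $\chi_0>0$ exactly on $[0,T/2)$,
$\chi_1=1$ on $[0,T/2]$ and $\chi_1(T)=0$. Put
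\[
v_i=\chi_1(t)h(x)\varphi_i(\arg x),\qquad k_i=\chi_0(t)h(x)w_i(\arg x),\qquad
\psi_i=-\partial_tv_i-\tfrac12\Delta v_i-k_i.
\]
These functions are smooth with bounded derivatives, because $h$ is flat at $0$.
They satisfy \eqref{qvi}. By It\^o's formula, $Y^i_t=v_i(t,B_t)$ and
$K^i_t=\int_0^tk_i(r,B_r)\,dr$ form a supersolution.

Since $B$ does not return to $0$, we have $Z=\{0\}$. The flow of Section 4,
started at time $\delta>0$, is a finite strategy with regret at most
$\bar K_\delta$. Hence $V=Y^1_0$. The same argument applies to every initial
time, position and mode, so the $v_i$ are the value functions.

\step2 Suppose that $u$ is optimal. Along a subsequence we have, a.s.,
$R(u^q)\to0$ and $u^q_t\to u_t$ for a.e.\ $t$. Let $\vartheta$ be a continuous
argument of $B$ on $(0,T]$. It oscillates without bound as $t\downarrow0$. Let
$n_t$ be the index of the last interval $I_n$ visited by $\vartheta$ up to time
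$t$. The jumps of $n_t$ are equal to $\pm1$, and are locally finite in $(0,T]$.

Let $\sigma<T/2$ be the time of a jump from $n$ to $n'$. Near $\sigma$ the only
switch that can be tight is $n'\to n$. Moreover $K^{n'}$ increases immediately
after $\sigma$, because $\vartheta$ enters the interior of $I_{n'}$ at once.
From $\sigma$ until the next jump, the two modes other than $n'$ are at rest.
We argue as in Step 3 of Section 5.2. It follows that, up to a null set of times
in $(0,T/2)$, $u$ is constant between the jumps and differs from $n_t$ modulo
$3$. At $\sigma$ it is transformed by the map which sends $n'$ to $n$ and fixes
the other modes.

Write $u_t-n_t\equiv\epsilon_t\pmod3$ with $\epsilon_t=\pm1$. The rule just found
says that $\epsilon_t$ changes sign at each jump. So
$\eta=(-1)^{n_t}\epsilon_t$ is constant on $(0,T/2)$. Adding $2\pi$ to
$\vartheta$ adds $3$ to $n_t$, and changes the sign of $\eta$. Therefore
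\[
\zeta_t=\eta\,e^{\mathrm i\vartheta_t/2},\qquad0<t<T/2,
\]
does not depend on the choice of $\vartheta$. It is a continuous adapted process
with $\zeta_t^2=B_t/|B_t|$.

\step3 There is no such process. This fact is classical (compare \cite{SY}), and
we recall a proof. Let $0<s<t<T/2$. We use the skew-product representation
\cite[V.2]{RY}. Given $\F_s$ and the process $|B|$, the increment
$\vartheta_t-\vartheta_s$ is centred Gaussian with variance
$\int_s^t|B_r|^{-2}dr$. This variance tends to infinity as $s\downarrow0$. Hence
$E[f(|B_t|)\zeta_t^{2n+1}]=0$ for all bounded Borel $f$ and all $n\in\mathbb Z$.
This means that $E[\zeta_t|B_t]=0$.

Fix $t_0\in(t,T/2)$. The ratio $\zeta_{t_0}/\zeta_t$ is a function of
$(B_r)_{r\ge t}$. So the Markov property gives
$E[\zeta_{t_0}\,|\,B_r,\ r\ge t]=0$. Letting $t\downarrow0$ we obtain
$\zeta_{t_0}=0$, although $|\zeta_{t_0}|=1$. $\Box$

\section{Appendix}

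Both proofs use the following construction. Let $\sigma\le\tau$ be stopping
times. There is an adapted absolutely continuous process $\lambda$ which is
positive exactly on $(\sigma,\tau)$ and which, if $\sigma<\tau$, increases from
$0$ to $1$ and then decreases to $0$. We call it a \emph{bump} on
$(\sigma,\tau)$.

Indeed, the continuous process $\varrho_t=E[\tau|\F_t]-t$ is positive before
$\tau$ and vanishes at $\tau$. Let $l_n$ be the Lebesgue measure of
$\{t\in(\sigma,\tau):\varrho_t<1/n\}$. It is positive on $[\sigma<\tau]$. Choose
constants $C_n$ with $P[\sigma<\tau,\ C_nl_n<1]\le2^{-n}$. Then
\[
A_t=\int_\sigma^t\Big(1+\sum_nC_n\ind_{[\varrho_r<1/n]}\Big)\,dr
\]
is finite for $t<\tau$. By the Borel--Cantelli lemma it tends to infinity as
$t\uparrow\tau$. Take $\lambda=Ae^{1-A}$ on $(\sigma,\tau)$.

\medskip\noindent\textit{Proof of Lemma \ref{gauge}.} Let
\[
\mathcal U_t=\{y\in\mathbb R^m:\ |y|<\theta_t^2,\
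y^j-y^i<g_{ij}(t)\text{ for all }i\ne j\}.
\]
This open set is empty for $t\in Z\cup\{T\}$. At other times it contains the
vector $y^j=\frac\epsilon m\sum_kg_{kj}(t)$ for small $\epsilon>0$, because
$y^j-y^i\le\epsilon g_{ij}(t)-\frac\epsilon m(g_{ij}+g_{ji})(t)$.

Enumerate the pairs $(q_n,y_n)$, $n\ge1$, with $q_n\in\mathbb Q\cap[0,T]$ and
$y_n\in\mathbb Q^m$. Let $\tau_n=\inf\{t\ge q_n:y_n\notin\mathcal U_t\}$, and let
$\lambda^n$ be a bump on $(q_n,\tau_n)$. These intervals cover
$(0,T)\setminus Z$. Put $S=\sum_n2^{-n}\lambda^ny_n$. If $\lambda^n_t>0$, then
$y_n\in\mathcal U_t$. Hence $|S|\le\theta^2$, and the total variation of $S$ is
at most $2T^2$. On $(0,T)\setminus Z$, for $i\ne j$,
\[
S^j-S^i<\sum_n2^{-n}\lambda^ng_{ij}\le g_{ij}.\qquad\Box
\]

\medskip\noindent\textit{Proof of Lemma \ref{window}.} On $[\sigma=T]$ we take
$\tau=T$ and $y=f=0$. Below we work on $[\sigma<T]$. Write
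$\bar g=\tilde g(\sigma)$.

\step1 There is an $\F_\sigma$-measurable vector $z$ such that $|z_j|\le c$,
$z_a-z_b=c$, and $z_j-z_i<\bar g_{ij}$ for all $i\ne j$ with $(i,j)\ne(b,a)$.

To see this, let $\hat g=\bar g\wedge c$. It is positive off the diagonal and
satisfies the triangle inequality, and $b\to a$ is direct for it. Put
\[
z^k_j=\min(\hat g_{kj},\ \hat g_{ka}-c+\hat g_{bj}),\qquad
z=\frac1m\sum_kz^k.
\]
Each $z^k$ satisfies $|z^k_j|\le c$, $z^k_a-z^k_b=c$ and
$z^k_j-z^k_i\le\hat g_{ij}$. For $k=j$ we have $z^j_j=0$, and
\[
\hat g_{ij}+z^j_i-z^j_j
=\min(\hat g_{ij}+\hat g_{ji},\ \hat g_{bi}+\hat g_{ij}+\hat g_{ja}-c).
\]
This is positive when $i\ne j$ and $(i,j)\ne(b,a)$.

\step2 Let $4\gamma>0$ be the least of the numbers $\bar g_{ij}$, for $i\ne j$,
and $\bar g_{ij}+z_i-z_j$, for $i\ne j$ and $(i,j)\ne(b,a)$. In particular
$\gamma\le c/4$. Put $\epsilon=\varpi\gamma/2$ and
\[
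\tau=\inf\{t\ge\sigma:\ \max_{i,j}|\tilde g_{ij}(t)-\bar g_{ij}|\ge\epsilon\}
\wedge(\sigma+\beta)\wedge T.
\]
The first assertion of $(ii)$ follows. Let $\lambda$ be a bump on
$(\sigma,\tau)$. Put $O=(\lambda(c+\gamma)-\tilde g_{ba})^+$ on $(\sigma,\tau)$
and $O=0$ elsewhere. Let $N=M-\kappa$ be the Snell envelope of this bounded
continuous process. After $\sigma$ we have $0\le N\le2\gamma$.

If $t\in[\sigma,\tau]$ and $\lambda_t\le\frac12$, then
\begin{equation}\label{half}
\lambda_t(c+\gamma)\le\tfrac58c<\tfrac78c\le\tilde g_{ba}(t),
\end{equation}
so $O_t=0$. Hence $N=0$ from the time at which $\lambda$ comes down to
$\frac12$. The process $\kappa$ is constant after the first zero of $N$. So
$d\kappa$ is carried by $\{N=O>0\}$, where $\lambda>\frac12$.

Let $\chi_t=\min(1,2\max_{r\le t}\lambda_r)$. Then
$0\le\chi N\le4\gamma\lambda$, and $\chi=1$ holds $d\kappa$-a.e. Define
\[
y^i=\lambda z_i+\ind_{[b=i]}(\chi N-\gamma\lambda),\qquad
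f_i=-\dot\lambda z_i-\ind_{[b=i]}(\dot\chi N-\gamma\dot\lambda).
\]
Then $y^i+\int_0^\cdot f_i\,dt+\ind_{[b=i]}\kappa
=\int_0^\cdot\ind_{[b=i]}\chi\,dM$ is a martingale. Moreover
$|y^i|\le c+3\gamma$, $\int_0^T|f_i|\,dt\le2c+4\gamma$ and
$E[\kappa_T]=E[N_\sigma]\le E[c]$. This proves $(i)$.

For $i\ne j$ with $(i,j)\ne(b,a)$ we have, on $[\sigma,\tau]$,
\[
y^j-y^i\le\lambda(z_j-z_i+3\gamma)\le\lambda(\bar g_{ij}-\gamma)
\le\bar g_{ij}-\gamma<\tilde g_{ij}.
\]
For the pair $(b,a)$,
\[
\tilde g_{ba}+y^b-y^a=\tilde g_{ba}-\lambda(c+\gamma)+\chi N.
\]
If $\chi<1$, this is positive by \eqref{half}. If $\chi=1$, it is nonnegative
because $N\ge O$, and it vanishes on $\{N=O>0\}$. This proves $(ii)$.

\step3 Let $\rho$ be the time at which $\lambda=1$. For $t\ge\rho$ let
$x_t=(\lambda_t(c+\gamma)-c)^+$. This process decreases from $\gamma$ to $0$, and
$|O-x|\le\epsilon$. Therefore $|N-x|\le\epsilon$ on $[\rho,T]$.

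Let $\nu=\inf\{t\ge\rho:\kappa_t>\kappa_\rho\}\wedge T$. Since
$E[N_\nu|\F_\rho]=N_\rho$, we get
\[
E[\gamma-x_\nu\,|\,\F_\rho]\le2\epsilon=\varpi\gamma.
\]
On $[\kappa_T=0]$ we have $\nu=T$ and $x_\nu=0$. As $\gamma$ is
$\F_\rho$-measurable, it follows that $P[\kappa_T=0\,|\,\F_\rho]\le\varpi$ on
$[\sigma<T]$. This proves $(iii)$. $\Box$

\begin{thebibliography}{99}

\bibitem{A} G. Aleksanyan, Optimal regularity in the optimal switching problem,
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 33 (2016).
arXiv:1410.1736.

\bibitem{BKR} V. E. Bene\v s, I. Karatzas and R. W. Rishel, The separation
principle for a Bayesian adaptive control problem with no strict-sense optimal
law, in \emph{Applied Stochastic Analysis}, Gordon and Breach, 1991.

\bibitem{BO} K. A. Brekke and B. \O ksendal, Optimal switching in an economic
activity under uncertainty, \emph{SIAM J. Control Optim.} 32 (1994).

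\bibitem{CR} A. M. G. Cox and B. A. Robinson, SDEs with no strong solution
arising from a problem of stochastic control, \emph{Electron. J. Probab.} 28
(2023).

\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential
B}, North-Holland, 1982.

\bibitem{DHP} B. Djehiche, S. Hamad\`ene and A. Popier, A finite horizon optimal
multiple switching problem, \emph{SIAM J. Control Optim.} 48 (2009).

\bibitem{E} B. El Asri, Stochastic optimal multi-modes switching with a
viscosity solution approach, \emph{Stochastic Process. Appl.} 123 (2013).
arXiv:1102.1256.

\bibitem{EH} B. El Asri and S. Hamad\`ene, The finite horizon optimal
multi-modes switching problem: the viscosity solution approach,
\emph{Appl. Math. Optim.} 60 (2009).

\bibitem{EK} N. El Karoui, Les aspects probabilistes du contr\^ole stochastique,
in \emph{Lecture Notes in Math.} 876, Springer, 1981.

\bibitem{HJO} S. Hamad\`ene, H. Jasso-Fuentes and Y. A. Osorio-Agudelo, On a
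switching control problem with c\`adl\`ag costs, arXiv:1907.03401.

\bibitem{HJ} S. Hamad\`ene and M. Jeanblanc, On the starting and stopping
problem: application in reversible investments, \emph{Math. Oper. Res.} 32
(2007).

\bibitem{HM} S. Hamad\`ene and M.-A. Morlais, Viscosity solutions of systems of
PDEs with interconnected obstacles and switching problem,
\emph{Appl. Math. Optim.} 67 (2013).

\bibitem{HZ} S. Hamad\`ene and J. Zhang, Switching problem and related system of
reflected backward SDEs, \emph{Stochastic Process. Appl.} 120 (2010).

\bibitem{HT} Y. Hu and S. Tang, Multi-dimensional BSDE with oblique reflection
and optimal switching, \emph{Probab. Theory Related Fields} 147 (2010).

\bibitem{M} R. Martyr, Finite-horizon optimal multiple switching with signed
switching costs, \emph{Math. Oper. Res.} 41 (2016). arXiv:1411.3971.

\bibitem{PW} J. G. Propp and D. B. Wilson, Exact sampling with coupled Markov
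chains and applications to statistical mechanics,
\emph{Random Structures Algorithms} 9 (1996).

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian
Motion}, 3rd ed., Springer, 1999.

\bibitem{SY} D. W. Stroock and M. Yor, Some remarkable martingales, in
\emph{S\'eminaire de Probabilit\'es XV}, Springer, 1981.

\bibitem{T} B. S. Tsirelson, An example of a stochastic differential equation
having no strong solution, \emph{Theory Probab. Appl.} 20 (1975).

\bibitem{Ya} K. Yano, Random walk in a finite directed graph subject to a road
coloring, \emph{J. Theoret. Probab.} 26 (2013).

\bibitem{Y} M. Yor, Tsirel'son's equation in discrete time,
\emph{Probab. Theory Related Fields} 91 (1992).

\end{thebibliography}
\end{document}
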